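# The Price of Hard Descent in Safe Extremum Seeking with Delayed Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent safe extremum-seeking design keeps its barrier and rate constraints hard and relaxes its descent constraint by a slack. This paper determines what such a slack is worth under measurement delay. The objective and barriers are unknown $C^s$ maps of $n\ge2$ parameters, with $s\ge3$ and a known derivative bound. Their values are measured exactly after a known delay $D$, and the initial point is strictly safe. At a nondegenerate minimizer, the best error that can be guaranteed is $\exp(-\Theta(p^{t/D}))$, and the order $p$ is computed exactly. On a boundary face of dimension $d\ge2$, every positive slack gives $p=\min\{s,(s-1)d/(d-1)\}$. Zero slack, meaning monotone descent after an arbitrarily small start-up motion, gives the same formula with $d+1$ in place of $d$. At an interior minimizer, removing the slack lowers the order from $(s-1)n/(n-1)$ to $s-1$. When the initial safe sublevel set is compact, model-free controllers attain these orders whenever the trajectory accumulates at the minimizer. This holds in particular when that set has no other stationary point. The matching lower bounds allow randomization and delayed derivative measurements.

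## 1 Introduction

Extremum seeking (ES) optimizes an unknown map from measurements taken along the parameter trajectory. Predictor feedback compensates measurement delay [2]. For quadratic or locally quadratic delayed maps, exponential and prescribed-time designs are available [3–5]. Unknown safety constraints have been treated, without delay, by safety filters [6] and logarithmic barriers [7].

Ghaffari and Oliveira [1] combine delay and safety in one quadratic program (QP) of the type introduced in [8]. It has a rate limit, a control barrier function (CBF) constraint, and a control Lyapunov function (CLF) constraint asking the objective itself to decrease. Taylor predictors and robustness margins account for the delay. Only the CLF constraint is relaxed, and its slack enters their bound on the residual error.

This asymmetry raises a question. *Can the slack be removed, so that the applied parameter descends monotonically, probing motion included? If so, how much convergence speed is lost?* The difficulty is that each motion must be known to be downhill one delay before its outcome is measured.

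The closest earlier results concern discrete iterations. Feasible improving experiments are studied in [9], and safe zeroth-order steps in [10]. With known derivatives, feasible descent can converge superlinearly [11]. Optimal orders for root finding go back to [12], delayed scalar search to [13], and limited rounds of feedback are studied in [14]. These works do not constrain a continuous sampling path to descend, and no exact order for that problem appears to be known.

Under the assumptions of Section 2, four results are obtained.

**(a)** *Hard descent is possible for every delay.* After an arbitrarily small start-up loop, one model-free controller keeps the applied parameter safe, rate-limited and descending. All its accumulation points are stationary.

**(b)** *The optimal orders are exact.* At a nondegenerate minimizer, matching doubly exponential bounds are proved with the rate limit alone, with safety and a positive slack added, and with zero slack. On the boundary, removing the slack has the same effect as adding one dimension to the active face.

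**(c)** *Exactly one of the two requirements is costly.* On a boundary face of dimension at most $s-1$, safety lowers the order and hard descent costs nothing more. At every other nondegenerate minimizer, safety costs nothing and hard descent lowers the order.

**(d)** *Robustness margins are necessary.* Near such a minimizer, in the inner half of a ball of radius $\rho$ from which no data have arrived, safety forces a CBF margin of order $\rho^s$. Hard descent forces a CLF margin of order $\rho^{s-1}\|\dot\theta\|$.

The design takes Taylor prediction with margins from [1] and its fallback step from the method of centers [15]. The lower bound hides perturbations in unobserved regions, as is standard in oracle complexity [16]. Nesting hard instances into a single one also appears in [17].

Section 2 sets up the problem. Sections 3 and 4 prove the upper and lower bounds. Section 5 works out an obstacle example, and Section 6 concludes.

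## 2 Problem Statement and Assumptions

### 2.1 Notation

Fix integers $n\ge2$ and $s\ge3$. The open Euclidean ball is $\mathbb B(x,r)$, and $\mathbf 1$ is a vector of ones. The norm $\|g\|_s$ is the largest supremum norm of the derivatives of orders $0,\dots,s$ of the components of $g$. Positive constants $c,C$ may change from line to line. They may depend on the reference problem and the fixed design data, but not on time or on the small scales introduced below.

### 2.2 Delayed Maps and Regular Minimizers

A *problem* $f=(\ell,h_1,\dots,h_q)$ consists of an objective and barriers. A point is *safe* if all $h_i$ are nonnegative there. The parameter satisfies $\theta(t)=\theta_0$ for $t\le0$, and the measurements are

$$y(t)=\ell(\theta(t-D)),\qquad z_i(t)=h_i(\theta(t-D)). \tag{1}$$

**Assumption 1.** The delay $D>0$ and a bound $M$ are known, $f\in C^s(\mathbb R^n)$, and $\|f\|_s\le M$. All $h_i(\theta_0)$ are positive, and $\Theta_f=\{x\text{ safe}:\ell(x)\le\ell(\theta_0)\}$ is compact.

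A safe point $x$ is *stationary* if it satisfies the Fritz John conditions: for some $\nu=(\nu_0,\dots,\nu_q)$ in the unit simplex,

$$\nu_0\nabla\ell(x)=\sum_{i\ge1}\nu_i\nabla h_i(x),\qquad \nu_ih_i(x)=0.$$

A safe point $\theta^*$ with active set $A=\{i:h_i(\theta^*)=0\}$ is a *regular* (nondegenerate) *minimizer* if the following hold at $\theta^*$:

- The gradients $\nabla h_i$, $i\in A$, are linearly independent.
- $\nabla\ell=\sum_{i\in A}\mu_i^*\nabla h_i$ with all $\mu_i^*>0$.
- The Hessian of $\ell-\sum_{i\in A}\mu_i^*h_i$ is positive definite on the tangent space of the active face.

Write $h_A=(h_i)_{i\in A}$, $m=|A|$ and $d=n-m$. The standing case of [1] is $s=3$, $q=1$, $m=0$.

### 2.3 Controllers, Requirements and Orders

A *controller* assigns a locally Lipschitz trajectory $\theta_f$ to each problem, subject to causality:

> If $\tilde f=f$ on a neighborhood of $\theta_f((-\infty,t-D])$, then $\theta_{\tilde f}=\theta_f$ on $(-\infty,t]$.

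This includes causal feedback from (1), and also from delayed derivatives.

A single objective value reveals no descent direction, so some initial motion must be exempt from descent. Fix an arbitrarily small ball $B_0$ centered at $\theta_0$, and let $t_0$ be the first exit time from it. For a given $\bar v>0$, the three requirements are

$$\|\dot\theta(t)\|\le\bar v\quad\text{for a.e. }t,\tag{V}$$

$$h_i(\theta(t))\ge0\quad\text{for all }i,t,\tag{S}$$

$$\tfrac{d}{dt}\ell(\theta(t))\le\delta\quad\text{for a.e. }t\ge t_0.\tag{L}$$

They express the purposes of the three QP constraints without prescribing class-$\mathcal K$ gains. The *free mode* requires only (V). The *soft mode* requires all three, with an arbitrary fixed slack $\delta>0$. The *hard mode* requires all three with $\delta=0$.

Put $P(k)=(s-1)k/(k-1)$ for $k\ge2$, and $P(0)=P(1)=\infty$. The order $p$ of each mode is defined by

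$$
\begin{array}{c|ccc}
 & p_{\rm free} & p_{\rm soft} & p_{\rm hard}\\ \hline
m=0 & P(n) & P(n) & s-1\\
m\ge1 & \min\left\{\frac{ns-d}{n-1},P(d)\right\} & \min\{s,P(d)\} & \min\{s,P(d+1)\}
\end{array}
\tag{2}
$$

Every entry exceeds $s-1$, except $p_{\rm hard}$ for $m=0$.

**Remark 1.** The extra dimension has a simple explanation. Data taken at distance $\rho$ locate the minimizer to within $r=\rho^{s-1}$ along the face. Searching that region at resolution $\epsilon$ takes length $r^d/\epsilon^{d-1}$, and the rate limit allows length of order one per delay. Under hard descent, each unit of length must lower the objective by about $r$, and only about $\epsilon$ of decrease remains. The available length is then $\epsilon/r$. This is the same loss as searching one more dimension.

### 2.4 Local Geometry

For a fixed active set $A$, let

$$F_f(x,\mu)=\Big(\nabla\ell(x)-\sum_{i\in A}\mu_i\nabla h_i(x),\ h_A(x)\Big).$$

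The following is a uniform version of standard sensitivity theory [18].

**Proposition 1.** *Let $\theta^*$ be a regular minimizer of $f$, and let $M'>0$. For every sufficiently small ball $B^*$ centered at $\theta^*$, there is $\kappa>0$ with the following property. Suppose the derivatives of $\tilde f$ of order at most three are bounded by $M'$ on $\mathbb B(\theta^*,1)$. Suppose those of order at most two are within $\kappa$ of those of $f$ at $\theta^*$. Then, with uniform constants:*

*(i) $\tilde f$ has exactly one stationary point $\tilde\theta$ in $B^*$. It is a regular minimizer with active set $A$ and multiplier $\tilde\mu\ge c\mathbf1$. For $x\in B^*$, and $\mu$ in a fixed neighborhood of $\mu^*$ containing $\tilde\mu$,*

$$\|x-\tilde\theta\|\le C\|F_{\tilde f}(x,\mu)\|.\tag{3}$$

*(ii) Let the rows of $\Pi$ be an orthonormal basis of the tangent space at $\tilde\theta$. The chart $\Phi(x)=(u,w)=(\tilde h_A(x),\Pi(x-\tilde\theta))$ is a bi-Lipschitz diffeomorphism on $B^*$. The function $L=\tilde\ell\circ\Phi^{-1}$ satisfies*

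$$\partial_uL=\tilde\mu+O(\|u\|+\|w\|),\qquad \partial_wL=Hw+O(\|u\|+\|w\|^2),\qquad H\succeq cI.\tag{4}$$

*(iii) For $x\in B^*$, put $E(x)=\|\tilde h_A(x)\|+\|x-\tilde\theta\|^2$. Then*

$$|\tilde\ell(x)-\tilde\ell(\tilde\theta)|\le CE(x),\qquad \tilde\ell(x)-\tilde\ell(\tilde\theta)\ge cE(x)\ \text{ if }x\text{ is safe for }\tilde f.\tag{5}$$

*Proof.* Regularity makes the Jacobian $J$ of $F_f$ at $(\theta^*,\mu^*)$ invertible. For small $\kappa$, the Jacobian of $F_{\tilde f}$ is within $1/(2\|J^{-1}\|)$ of $J$ on a fixed ball about that point. Hence $F_{\tilde f}$ is bi-Lipschitz there and has exactly one zero, at distance $O(\kappa)$ from the center. This gives (3), and regularity follows by continuity.

At any stationary point in $B^*$, only barriers in $A$ can be active. Linear independence forces $\nu_0>0$ and makes $\nu_A/\nu_0$ close to $\mu^*$. All barriers in $A$ are therefore active, and the point is $\tilde\theta$.

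The inverse function theorem gives the chart. The function $L-\tilde\mu^\top u$ is the Lagrangian in these coordinates. It has a critical point at $0$, where its $ww$-Hessian $H$ is the tangential Hessian. Taylor expansion gives (4) and

$$L(u,w)-L(0)=\tilde\mu^\top u+\tfrac12w^\top Hw+O(\|u\|^2+\|u\|\|w\|+\|w\|^3).$$

This proves (5) when $B^*$ is small. ∎

## 3 Controller Design and Convergence

The controller works in rounds. In each round it follows a path at speed $\bar v$, and then waits for time $D$.

### 3.1 Probing Without Leaving a Descent Cone

**Proposition 2.** *Let $\sigma:[-\tau_0,0]\to\mathbb R^n$ be a $C^1$ unit-speed arc ending at $\xi$, and let $0<\eta<\tau_0$. There is an $\eta$-Lipschitz function $g$, vanishing outside $(-\eta,0)$, such that the values of any $C^s$ function along $\sigma+g$ determine its derivatives at $\xi$ through order $s-1$.*

*Proof.* Let $e=\dot\sigma(0)$, and let $N$ be the dimension of the space of polynomials of degree at most $s-1$. Fix distinct $t_1,\dots,t_N\in(1,2)$. The interpolation determinant is a nonzero polynomial in the $N$ nodes. Hence, for any $\eta'>0$, interpolation is uniquely solvable on some nodes $a_j$ with $\|a_j+t_je\|\le\eta'$.

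For $k\ge k_0$, set

$$g(-2^{-k}t_j)=\xi+2^{-k}a_j-\sigma(-2^{-k}t_j).$$

Set $g=0$ at $0$ and on $[-\tau_0,-2^{1-k_0}]$, and interpolate linearly. For large $k_0$, the displayed values have norm at most $2\eta'2^{-k}$. Adjacent arguments are at least $c2^{-k}$ apart. Thus $g$ is $C\eta'$-Lipschitz, and $\eta'$ can be chosen with $C\eta'\le\eta$.

At the nodes $\xi+2^{-k}a_j$, the interpolant of a $C^s$ function differs from its Taylor polynomial by $O(2^{-ks})$. By rescaling, their coefficients of degree $j\le s-1$ differ by $O(2^{-k(s-j)})$, which tends to zero. ∎

Call this modification a *probe at $\xi$*. It changes positions and unit tangents by $O(\eta)$. All path conditions below are strict inequalities known to the controller. Probes are always taken small enough to preserve them and to at most double the path length.

After waiting, the controller knows the degree-$(s-1)$ Taylor model $\hat f=(\hat\ell,\hat h)$ at each probe point $\xi$. Componentwise,

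$$|f(\zeta)-\hat f(\zeta)|\le M\|\zeta-\xi\|^s,\qquad \|\nabla f(\zeta)-\nabla\hat f(\zeta)\|\le M\|\zeta-\xi\|^{s-1}.\tag{6}$$

Proposition 1 applies to $\hat f$ when $\xi$ is close to a regular minimizer.

### 3.2 The Slow Step

At a safe point $x$, consider the Pironneau–Polak program [15]

$$-\omega(x)=\min_v\Big[\max\big\{\nabla\ell(x)^\top v,\ \max_i(-h_i(x)-\nabla h_i(x)^\top v)\big\}+M\|v\|^2\Big].\tag{7}$$

Minimax duality over the simplex gives

$$\omega(x)=\min_\nu\Big[\sum_{i\ge1}\nu_ih_i(x)+\frac1{4M}\Big\|\nu_0\nabla\ell(x)-\sum_{i\ge1}\nu_i\nabla h_i(x)\Big\|^2\Big].\tag{8}$$

Thus $\omega$ is continuous and nonnegative, and it vanishes exactly at stationary points.

Let $v$ solve (7). Strong convexity and comparison with $v=0$ give $M\|v\|^2\le\omega(x)$. For $0\le\tau\le1$, Taylor's theorem gives

$$\nabla\ell(x+\tau v)^\top v\le-\omega(x),\qquad h_i(x+\tau v)\ge(1-\tau)h_i(x)+\tau\omega(x).\tag{9}$$

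The *slow step* follows the segment to $x^+=x+v$ and ends with a probe. From a strictly safe, nonstationary point, it is strictly safe and strictly descending.

This step also creates clearance near a regular minimizer $\theta^*$. Let $\nu$ solve (8). Then $\nu_i=O(\omega)$ for the barriers outside $A$. As $x\to\theta^*$, linear independence forces $\nu_0\ge c$ and $\nu_A/\nu_0\to\mu^*$. Hence $\|h_A(x)\|\le C\omega$ and $\|F_f(x,\nu_A/\nu_0)\|\le C\sqrt\omega$. By (3) and the bound on $v$, $\|x^+-\theta^*\|\le C\sqrt\omega$. Consequently there is $c_0\in(0,1]$ such that, for $x$ near $\theta^*$,

$$h_i(x^+)\ge c_0\|x^+-\theta^*\|^2\qquad(i\in A).\tag{10}$$

### 3.3 The Fast Step

A *plan* from the current point $x$ is built from three choices: a probe point $\xi$ of the preceding round, a scale $\rho\in(0,1)$, and a regular minimizer $\hat\theta\in\mathbb B(\xi,\rho)$ of the model at $\xi$. Take $A,m,d$ and the chart $\Phi=(u,w)$ from that model minimizer, and take $p$ from (2). Define

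$$\Lambda=\ln(1/\rho),\quad r=\Lambda\rho^{s-1},\quad b=\Lambda\rho^s,\quad \epsilon=\Lambda^3\rho^p,\quad
\gamma=\begin{cases}\Lambda^3\rho^{\min\{p,s\}},&m\ge1,\\ \Lambda^3\rho^{s-1},&m=0.\end{cases}\tag{11}$$

A *tour* of a box is a closed polygon that runs row by row through a grid of mesh $\epsilon$ in the box. For a $k$-dimensional box with all sides at least $\epsilon$, its length is at most $C\epsilon^{1-k}$ times the volume. It is joined to a prescribed base point by a segment traversed both ways.

The plan is the preimage under $\Phi$ of a transfer followed by a sweep. The *transfer* is the segment from $(u_0,w_0)=\Phi(x)$ to an anchor. The anchor is $(2\gamma\mathbf1,0)$ if $m\ge1$, and $\gamma w_0/\|w_0\|$ if $m=0$. The *sweep* has one of three forms.

- **Sloping sweep** ($m\ge1$ and $p\le s$). The coordinate $w$ tours $[-r,r]^d$ with base point $0$. Meanwhile $u$ decreases from $2\gamma\mathbf1$ to $\gamma\mathbf1$, linearly in the arclength of $w$. If $d=0$, only $u$ moves.
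- **Point sweep** ($m=0$, hard mode). The sweep is the anchor alone.
- **Box sweep** (all other cases). The path tours $[-b,b]^m\times[-r,r]^d$, based at the anchor.

Probes are placed at the endpoint $x^+$ and at a finite $\epsilon$-dense subset of the sweep.

The plan is *accepted* if it passes three tests.

**(A1)** The transfer is a nondegenerate segment. The ball $W=\mathbb B(\xi,\sqrt{\|x-\xi\|+\rho})$ contains $x$. The map $\Phi|_W$ is a diffeomorphism whose image contains both curves, and preimages are taken in $W$. The sweep lies in $\mathbb B(\xi,2\rho)$.

**(A2)** $\hat h_i(x^+)>M\|x^+-\xi\|^s$ for all $i$, and $\hat\ell(x^+)+M\|x^+-\xi\|^s<\ell(x)$.

**(A3)** In the soft and hard modes, every point $\zeta$ of the plan, with each one-sided unit tangent $e$, satisfies

$$\hat h_i(\zeta)>M\|\zeta-\xi\|^s\ \text{ for all }i,\qquad \nabla\hat\ell(\zeta)^\top e+M\|\zeta-\xi\|^{s-1}<\delta/\bar v.\tag{12}$$

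By (6), an accepted plan meets the requirements of its mode. It ends at a strictly safe point with a lower objective value.

**Proposition 3.** *Let $\theta^*$ be a regular minimizer of $f$, let $c_0>0$, and write $R=\|x-\theta^*\|$. There is $R_0>0$ such that the following hold.*

*(i) Suppose $0<R\le R_0$, $h_i(x)\ge c_0R^2$ for $i\in A$, $\rho\le2R$, and $\|\xi-\theta^*\|\le\rho/2$. Then $\xi$ and $\rho$ yield an accepted plan.*

*(ii) Suppose a plan is accepted with $x,\xi\in\mathbb B(\theta^*,R_0)$ and $\rho\le R_0$. Then it uses the active set of $\theta^*$, stays within $C(R+\rho)$ of $\theta^*$, and has length at most $C(R+1/\Lambda)$. One of its probes is within $\Lambda^4\rho^p/2$ of $\theta^*$. Its endpoint satisfies $\|x^+-\theta^*\|\le\rho$ and $h_i(x^+)\ge\|x^+-\theta^*\|^2$ for $i\in A$.*

*Proof.* Asymptotic notation refers to $R_0\to0$. By Proposition 1 and (6), the model has a unique stationary point $\hat\theta$ in $B^*$. It has active set $A$, and $\|\hat\theta-\theta^*\|\le C\|\xi-\theta^*\|^{s-1}$. In (i), this gives $\hat\theta\in\mathbb B(\xi,\rho)$. In (ii), the plan must use this point, and it follows that $\|\xi-\theta^*\|\le2\rho$. In both cases,

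$$\|\hat\theta-\theta^*\|\le C\rho^{s-1},\qquad \|\hat h_A(\theta^*)\|\le C\rho^s.\tag{13}$$

*Part (i).* The radius of $W$ lies between $\sqrt R$ and $2\sqrt R$. The transfer has coordinates $O(R)$, and the sweep has coordinates $O(r+\gamma)=o(\rho)$. This gives (A1). Barriers outside $A$ are bounded away from zero and need no further check.

By (6) and (13), $\|h_A(x^+)\|+\|x^+-\theta^*\|^2=o(R^2)$. Here $\gamma=o(\rho^2)$ is used when $m\ge1$. By (5), $\ell(x)-\ell(x^+)\ge cR^2$. The model errors at $x^+$ are $O(\rho^s)$, while $\hat h_i(x^+)\ge\gamma\ge\Lambda^3\rho^s$ for $i\in A$. This gives (A2). Test (A3) is checked piece by piece.

*Transfer, $m\ge1$.* By (6), $u_{0,i}\ge c_0R^2/2$, and $\gamma=o(R^2)$. Write

$$(u,w)=\tau(u_0,w_0)+(1-\tau)(2\gamma\mathbf1,0),$$

with $\tau$ decreasing from $1$ to $0$. Then $u_i\ge2\gamma+c\tau R^2$. The required barrier margin is at most $C(\rho+\tau R)^s\le C\rho^s+C\tau R^s$, which is smaller. By (4),

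$$-\frac{dL}{d\tau}\le-c\|u_0\|-\tau w_0^\top Hw_0+C(\|u_0\|+R^2)R\le-cR^2.$$

The gradient margin multiplied by the speed is $O(R^s)=o(R^2)$. Thus (12) holds even for $\delta=0$.

*Transfer, $m=0$.* Here $\|w_0\|\ge R/2>\gamma$, so the motion is radially inward with $\|w\|\ge\gamma$. By (4), $\nabla\hat\ell^\top e\le-c\|w\|$. The margin is at most $C(\rho+\|w\|)^{s-1}=o(\|w\|)$.

*Sloping sweep.* The barrier test holds because $u_i\ge\Lambda^3\rho^s$. If $d=0$, descent follows from $\partial_uL\ge c\mathbf1$. Otherwise, let $\lambda$ be the length of the $w$-tour and put $\beta=\gamma/\lambda$. Note that $\gamma=\epsilon\le r$. Per unit of $w$-arclength, the change of $L$ plus the gradient margin is at most

$$-c\beta+Cr+C\rho^{s-1}(1+\beta)\le-c'\beta+C'r.\tag{14}$$

This suffices in the soft mode, since $r\to0$. In the hard mode, $d(p-s+1)\le s-1$, and therefore

$$\beta\ge c(\epsilon/r)^d=c\Lambda^{2d}\rho^{d(p-s+1)}\ge c\Lambda r.$$

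Hence (14) is negative.

*Box sweep.* Test (A3) applies only in the soft mode with $m=0$. There $\|\nabla\hat\ell\|=O(r+\gamma)$ on the sweep, and the margin also tends to zero. So (12) holds.

*Part (ii).* The transfer has length $O(R+\rho)$ and stays within $O(R+\rho)$ of $\theta^*$. The sweep stays within $o(\rho)$ of $\theta^*$. A sloping sweep with $d\le1$ has length $O(r)$. For $d\ge2$, the inequality $p\le P(d)$ bounds its tour by

$$Cr^d\epsilon^{1-d}=C\Lambda^{3-2d}\rho^{d(s-1)-(d-1)p}\le C/\Lambda.$$

In a box sweep, all sides exceed $\epsilon$, and $p\le(ns-d)/(n-1)$. Its tour is bounded by

$$Cr^db^m\epsilon^{1-n}=C\Lambda^{3-2n}\rho^{ns-d-(n-1)p}\le C/\Lambda.$$

The slope and the connection to the base point add only $O(r+\gamma)$.

By (13), $\Phi(\theta^*)\in[-b,b]^m\times[-r,r]^d$. For sloping and point sweeps, $\gamma=\epsilon\ge b$. Thus every sweep has a probe within $C\epsilon\le\Lambda^4\rho^p/2$ of $\theta^*$.

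Finally, $\|x^+-\theta^*\|\le C(\gamma+\rho^{s-1})\le\rho$. If $m\ge1$, the square of this distance is $o(\gamma)$, whereas $h_i(x^+)\ge\gamma/2$ for $i\in A$. ∎

### 3.4 Closed-Loop Analysis

In the start-up round, the parameter moves along a short segment and back, ending with a probe at $\theta_0$. It stays inside $B_0$ and within distance $\min_i z_i(0)/M$ of $\theta_0$, so it is safe. A threshold is initialized at $\bar\rho=e^{-30}$. Each later round starts at a point $x_k$ and applies the first available rule:

1. If $\omega(x_k)=0$, remain at $x_k$ forever.
2. If some plan with $\rho\le\bar\rho$ is accepted, execute one, chosen by any fixed rule. Reset $\bar\rho=\Lambda^4\rho^p$.
3. Execute the slow step.

The requirements of the mode hold by (9) and (12). The points $x_k$ are strictly safe and lie in $\Theta_f$, and $\ell(x_k)$ decreases. If rule 1 is ever used, a stationary point is reached in finite time. Assume from now on that it is not.

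*Accumulation points.* Along slow rounds, (9) gives $\sum\omega(x_k)<\infty$, so their lengths tend to zero. Since $p\ge2$ and $\Lambda\ge30$, successive fast rounds multiply $\Lambda$ by at least $3/2$. If there are infinitely many, then $\rho\to0$. Also, $\|x_k-\xi\|$ is zero after a slow round and at most four times the previous scale after a fast one. By (A1), the diameter of the path in round $k$ tends to zero.

Thus $\theta(t)$ and $(x_k)$ have the same accumulation points. A limit along slow rounds has $\omega=0$. A limit along fast rounds is also a limit of the points $\xi$ and $\hat\theta$. By (6) and compactness of the simplex, the Fritz John conditions of the models pass to the limit. Every accumulation point is therefore stationary.

*Capture.* Suppose that a regular minimizer $\theta^*$ is an accumulation point. Then $\ell(x_k)\downarrow\ell(\theta^*)$. By (5), a late iterate in $B^*$ lies in the concentric ball of half the radius. The next step is short, so the next iterate remains in $B^*$. Induction and (5) give $x_k\to\theta^*$. All late iterates satisfy the clearance bound (10), by Section 3.2 or Proposition 3(ii).

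*All late rounds are fast.* Write $R_k=\|x_k-\theta^*\|$, which is positive because rule 1 is never used. If fast rounds ceased, Proposition 3(i) with $\xi=x_k$ and $\rho=2R_k\le\bar\rho$ would eventually supply another. So there are infinitely many.

After a late fast round, the probe nearest to $\theta^*$ is within $\bar\rho/2$ of it, by Proposition 3(ii). It is also within $R_k$, because $x_k$ is a probe point. Proposition 3(i) with $\rho=\min\{\bar\rho,2R_k\}$ shows that the next round is fast too.

*Rate.* For late rounds,

$$\Lambda_{k+1}\ge p\Lambda_k\Big(1-\frac{4\ln\Lambda_k}{p\Lambda_k}\Big).$$

The corrections are summable because $\Lambda_k$ grows at least geometrically. Hence $\Lambda_k\ge cp^k$. Round $k$ lasts at most $D+C(\rho_{k-1}+1/\Lambda_k)$, so it ends by time $kD+C$. Throughout that round, the error is at most $C\rho_{k-1}$. This completes the proof of the first theorem.

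**Theorem 1.** *Fix $n\ge2$, $s\ge3$ and a mode. The controller above uses only the exact measurements (1) and the known design data. For every problem satisfying Assumption 1:*

*(i) It meets the requirements of the mode. In the soft and hard modes, (L) holds from the end of the start-up loop.*

*(ii) Its trajectory is bounded, and every accumulation point is a stationary point in $\Theta_f$.*

*(iii) If a regular minimizer $\theta^*$ is an accumulation point, then, with $p$ given by (2) and constants depending on $f$,*

$$\|\theta(t)-\theta^*\|\le C\exp(-c\,p^{t/D})\qquad(t\ge0).$$

*In particular, (iii) applies if a regular minimizer is the only stationary point in $\Theta_f$.*

## 4 Limits on All Controllers

Let $f^\circ$ satisfy Assumption 1 with $\|f^\circ\|_s<M$. Let $\theta^\circ\notin\overline{B_0}$ be a regular minimizer of $f^\circ$. Choose a sufficiently small ball $B^\circ$ centered at $\theta^\circ$ and disjoint from $B_0$, and then a sufficiently small $\kappa>0$. Define

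$$\mathcal N=\{f^\circ+g:\ g\in C^s,\ \operatorname{supp}g\subset B^\circ,\ \|g\|_s\le\kappa\}.\tag{15}$$

Every $f\in\mathcal N$ satisfies Assumption 1. By Proposition 1, it has a unique stationary point $\theta^*(f)$ in $B^\circ$, with the same active set $A$. The controllers in this section are required to meet their specifications, and to converge to $\theta^*(f)$, for every $f\in\mathcal N$. They may know $f^\circ$.

### 4.1 Necessary CLF and CBF Margins

Fix a smooth $\psi_0$ equal to one on $\mathbb B(0,1/2)$ and supported in $\mathbb B(0,3/4)$. For $\rho\le1$, put $\psi(x)=\psi_0((x-\theta^*)/\rho)$. For a unit vector $e$ and $a\in\mathbb B(\theta^*,\rho)$,

$$\|\psi\|_s\le C\rho^{-s},\qquad \|e^\top(\cdot-a)\psi\|_s\le C\rho^{1-s}.\tag{16}$$

**Proposition 4.** *Let $f\in\mathcal N$ with $\|f-f^\circ\|_s\le\kappa/2$, and write $\theta^*=\theta^*(f)$ and $\theta=\theta_f$. Suppose $\rho$ is small and $\theta$ avoids $\mathbb B(\theta^*,\rho)\subset B^\circ$ through time $T$. At times $t\le T+D$ with $\theta(t)\in\mathbb B(\theta^*,\rho/2)$:*

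*(i) Requirement (S) forces $h_i(\theta(t))\ge c\rho^s$.*

*(ii) Requirement (L) with $\delta=0$ forces $\frac d{dt}\ell(\theta(t))\le-c\rho^{s-1}\|\dot\theta(t)\|$ almost everywhere.*

*(iii) If $m\ge1$, requirement (L) with $\delta=0$ also forces $\ell(\theta(t))-\ell(\theta^*)\ge c\rho^s$.*

*Proof.* Choose $c_1>0$ small. By (16), each perturbation below stays in $\mathcal N$. By causality, it leaves the trajectory unchanged through time $T+D$.

For (i), replace $h_i$ by $h_i-c_1\rho^s\psi$ and apply (S).

For (ii), replace $\ell$ by $\ell\pm c_1\rho^{s-1}(x_j-\theta_j^*)\psi$. Descent for these $2n$ objectives gives

$$\tfrac d{dt}\ell(\theta(t))\le-c_1\rho^{s-1}\max_j|\dot\theta_j(t)|.$$

For (iii), let $\tilde f$ be the perturbation from (i) for some $i\in A$. By (3), $\tilde\theta=\theta^*(\tilde f)$ is within $C\rho^s$ of $\theta^*$. Thus $\psi(\tilde\theta)=1$, the point $\tilde\theta$ is safe for $f$, and $h_i(\tilde\theta)=c_1\rho^s$. By (5), $\ell(\tilde\theta)\ge\ell(\theta^*)+c\rho^s$. The trajectory for $\tilde f$ descends and converges to $\tilde\theta$, so $\ell(\theta(t))\ge\ell(\tilde\theta)$. ∎

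If $m\ge1$, either (i) or (iii) keeps the trajectory at distance at least $c\rho^s$ from $\theta^*$ through time $T+D$.

If $m=0$, then $\|\nabla\ell(x)\|\le M\|x-\theta^*\|$. So (ii) forces $\dot\theta=0$ at almost every time spent in a ball of radius $c\rho^{s-1}$ about $\theta^*$. A descending trajectory cannot enter that ball by time $T+D$.

### 4.2 A Random Problem That Resists Every Controller

Fix a mode and its order $p$. Choose $\rho_0$ small, and set

$$\Lambda_k=\ln(1/\rho_k),\qquad \rho_{k+1}=\rho_k^p\Lambda_k^{-3}.$$

Then $\Lambda_{k+1}=p\Lambda_k+3\ln\Lambda_k$. It follows that $\sum_k1/\Lambda_k\le2/\Lambda_0$. Also $\ln\Lambda_k=O(k+1)$, so dividing the recurrence by $p^{k+1}$ and summing gives $\Lambda_k\le Cp^k$.

Problems $f^k$ are constructed from $f^0=f^\circ$. Write $\theta_k^*=\theta^*(f^k)$. Let $\mathcal E_k$ be the event that $\theta_{f^k}$ avoids $\mathbb B(\theta_k^*,\rho_k)$ through time $kD$. The event $\mathcal E_0$ always holds. The entries of (2) fall into three cases.

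- **Case I.** The mode is soft or hard, $m\ge1$ and $p=s$; or the mode is hard and $m=0$.
- **Case II.** The mode is free or soft, and Case I does not apply. Then, for some $m'\in\{0,m\}$ with $d+m'\ge2$,

$$(d+m'-1)p=d(s-1)+m's.\tag{17}$$

- **Case III.** The mode is hard, $m\ge1$, and $p=(s-1)(d+1)/d<s$.

In Case I, take $f^k=f^\circ$ for all $k$. The consequences of Proposition 4 show that $\mathcal E_k$ implies $\mathcal E_{k+1}$.

*Moving the minimizer.* In Cases II and III, suppose $f^k=(\ell,h)$ has been chosen, with multiplier $\mu$ and chart $\Phi$. For this step write

$$\rho=\rho_k,\quad\Lambda=\Lambda_k,\quad r=\rho^{s-1}/\Lambda,\quad b=\rho^s/\Lambda,\quad\epsilon=\rho_{k+1}.$$

Let $Y$ be the preimage under $\Phi$ of

$$C_1\epsilon\,\mathbb Z^n\cap\big([-b,b]^m\times[-r,r]^d\big),$$

where $C_1$ is large enough that the balls $\mathbb B(a,2\epsilon)$, $a\in Y$, are disjoint. Their union $U$ lies in $\mathbb B(\theta_k^*,\rho/4)$. For either $m'=0$ or $m'=m$,

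$$|Y|\ge c(r/\epsilon)^d(b/\epsilon)^{m'}.\tag{18}$$

Choose $a\in Y$ uniformly, and put $G=\nabla\ell(a)-\sum_{i\in A}\mu_i\nabla h_i(a)$. With $\psi$ centered at $\theta_k^*$, define $f^{k+1}$ by

$$\ell^{k+1}(x)=\ell(x)-G^\top(x-a)\psi(x),\qquad h_i^{k+1}=h_i-h_i(a)\psi\quad(i\in A),$$

leaving the other barriers unchanged.

Since $\|G\|\le Cr$ and $|h_i(a)|\le b$, (16) gives $\|f^{k+1}-f^k\|_s\le C/\Lambda_k$. For small $\rho_0$, all these problems stay within $\kappa/2$ of $f^\circ$. The point $a$ is stationary for $f^{k+1}$, so $\theta_{k+1}^*=a$. The construction does not depend on the controller.

*Counting visited candidates.* Condition on a history in which $\mathcal E_k$ holds. By causality, the trajectory through time $(k+1)D$ equals $\theta_{f^k}$ for every choice of $a$. The event $\mathcal E_{k+1}$ fails only if this trajectory enters $\mathbb B(a,\epsilon)$. Doing so requires length at least $\epsilon$ inside $\mathbb B(a,2\epsilon)$. If $\lambda$ is the total length traveled in $U$, the conditional failure probability is therefore at most $\lambda/(\epsilon|Y|)$.

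In Case II, $U$ is unvisited through time $kD$, so $\lambda\le\bar vD$. By (17) and (18), the failure probability is at most

$$C\epsilon^{d+m'-1}r^{-d}b^{-m'}=C\Lambda^{3-2(d+m')}\le C/\Lambda.$$

In Case III, $p<s$ implies $b+r^2\le\epsilon$. By (5), the oscillation of $\ell$ on $U$ is at most $C\epsilon$. Since the objective never increases after $t_0$, its total decrease over all visits to $U$ is at most $C\epsilon$. Proposition 4(ii) now gives

$$\lambda\le C\epsilon\rho^{1-s}.$$

The failure probability is at most

$$C\rho^{1-s}(\epsilon/r)^d=C\Lambda^{-2d}\le C/\Lambda.$$

*Passing to the limit.* For small $\rho_0$, all events $\mathcal E_k$ hold together with probability at least $1/2$. The sequence $f^k$ converges in $C^s$ to some $f\in\mathcal N$.

The balls are nested, so $f-f^k$ is supported in $\overline{\mathbb B}(\theta_k^*,3\rho_k/4)$. On $\mathcal E_k$, causality gives $\theta_f=\theta_{f^k}$ through time $kD$. The points $\theta_k^*$ converge to a stationary point of $f$, which must be $\theta^*(f)$, and $\|\theta^*(f)-\theta_k^*\|\le\rho_k/4$. Thus

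$$\|\theta_f(t)-\theta^*(f)\|\ge\rho_k/2\qquad(t\le kD).$$

Taking $k=\lceil t/D\rceil$ proves the second theorem.

**Theorem 2.** *Fix $n\ge2$, $s\ge3$, a mode, and a class $\mathcal N$ as in (15). There are a probability distribution on $\mathcal N$ and a constant $C$ with the following property. Suppose a controller meets the requirements of the mode and converges to $\theta^*(f)$ for every $f\in\mathcal N$. Then, with probability at least $1/2$,*

$$\|\theta_f(t)-\theta^*(f)\|\ge\exp(-C\,p^{t/D})\qquad\text{for all }t\ge0,$$

*where $p$ is given by (2). The hard-mode bound needs neither (S) nor (V). The soft-mode bound does not need (L).*

The distribution is independent of the controller. By Fubini's theorem, the bound also covers randomized controllers that meet these hypotheses for each seed.

### 4.3 The Price of Each Requirement

Suppose $\theta^\circ$ is the only stationary point in $\Theta_{f^\circ}$. Every $f\in\mathcal N$ agrees with $f^\circ$ outside $B^\circ$, so $\theta^*(f)$ is the only stationary point in $\Theta_f$. Theorems 1 and 2 then apply to the same class, and the orders (2) are optimal. Theorem 1 settles every problem of the class to accuracy $\varepsilon$ within time

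$$D\log_p\ln(1/\varepsilon)+O(1),\tag{19}$$

where the $O(1)$ term may depend on the problem. Every admissible controller needs this much time on some fixed problem of the class.

**Proposition 5.** *If $m\ge1$ and $d\le s-1$, then $p_{\rm free}>p_{\rm soft}=p_{\rm hard}=s$. Otherwise, $p_{\rm free}=p_{\rm soft}>p_{\rm hard}$.*

*Proof.* The case $m=0$ is immediate. The function $P$ is strictly decreasing for $k\ge2$, and $P(s)=s$. If $m\ge1$ and $d\le s-1$, then $P(d+1)\ge s$, and both terms defining $p_{\rm free}$ exceed $s$.

If $m\ge1$ and $d\ge s$, then $P(d+1)<P(d)\le s$. Moreover,

$$(n-1)P(d)=d(s-1)+mP(d)\le ns-d.$$

Hence $p_{\rm free}=p_{\rm soft}=P(d)$. ∎

## 5 A Case Study: A Source Near a Spherical Obstacle

Take $s=3$, as in [1], and consider

$$\ell(\theta)=\tfrac12\|\theta-a\|^2,\qquad h(\theta)=\tfrac12(\|\theta\|^2-1),\qquad \|a\|\notin\{0,1\}.$$

Both maps are flattened far from the origin so that Assumption 1 holds. Choose a nonoptimal $\theta_0$ with $\|\theta_0\|>1$ and $\|\theta_0-a\|<1+\|a\|$. The second inequality excludes from $\Theta_f$ the stationary point $-a/\|a\|$ behind the obstacle.

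If $\|a\|>1$, the only remaining stationary point is the source $a$, and $m=0$. If $\|a\|<1$, it is $a/\|a\|$, with multiplier $1-\|a\|$ and Lagrangian Hessian $\|a\|I$, so $m=1$. Both minimizers are regular. For small unknown $C^3$ perturbations as in (15), the optimal orders are:

| Source location | $p_{\rm free}$ | $p_{\rm soft}$ | $p_{\rm hard}$ |
|---|---|---|---|
| Outside the obstacle | $2n/(n-1)$ | $2n/(n-1)$ | $2$ |
| Inside, $n=2$ | $5$ | $3$ | $3$ |
| Inside, $n=3$ | $7/2$ | $3$ | $3$ |
| Inside, $n\ge4$ | $2(n-1)/(n-2)$ | $2(n-1)/(n-2)$ | $2n/(n-1)$ |

For a planar source outside the obstacle, which is the geometry simulated in [1], hard descent permits exactly Newton's quadratic order per delay. Any positive slack permits order four and halves the leading term of (19). For a source inside the obstacle, the slack has no effect on the order in dimensions two and three. From dimension four onward it raises the order, and safety no longer lowers it.

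## 6 Conclusion

With exact delayed measurements and a known derivative bound, the descent constraint of safe extremum seeking can be made hard after an arbitrarily small start-up motion. At a regular boundary minimizer, the cost is one additional face dimension in the formula for the optimal order. At a regular interior minimizer, the order falls to $s-1$.

The controllers establish what the measurement model permits and are not practical tuning rules. They use infinitely many exact samples per probe, have no acceleration limit, and are not charged for computation. They are also not guaranteed to avoid other stationary points, such as those behind an obstacle. The lower bounds remain valid under any further restriction on sensing, acceleration or computation.
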